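# CANCELLATION WITHOUT UNIQUE SOLUTIONS: LEAST FAVORABLE STOCHASTIC PROGRAMS FOR BATCH CONFIDENCE BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose we use cancellation to bound the optimal value or a dual value of a stochastic program whose minimizer is not unique. The weak limit is then no longer distribution free, and we ask which problem is least favorable. We work in the Gaussian limit given by a functional central limit theorem on a compact decision set. For lower confidence bounds on a fixed problem, we prove that the least favorable solution set is a single point, so the tabulated critical values remain valid. This holds in every dimension, for the OB-I functional with any batches, and for OB-II and batch means with non-overlapping batches. We then admit near ties and two-sided intervals. As the batches become short and numerous, the worst-case coverage of a nominal 95% OB-I interval tends to 83.4%. In that regime, at confidence levels of 80% or more, inflating the critical value by $\sqrt2$ is necessary and sufficient. Finally, for a fixed design that gives positive weight to pairs of disjoint batches, OB-I has a finite upper critical value valid for all problems, whereas OB-II has none.

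**Keywords.** solution validation; cancellation; batching; multiple optima; Anderson's inequality; Ehrhard's inequality.

## 1. Introduction

Suppose an analyst solves a sample-path problem on a full dataset and on a few batches, and turns the resulting optimal values into a confidence bound. Chu, Hunter, and Pasupathy [5] justify this practice with a cancellation theorem. After division by a resampling functional $\psi$, the errors of the primal and dual values converge to a functional of standard Brownian motion, whose quantiles can be tabulated.

The two parts of that theorem that involve minimization [5, Theorem 5.1(3)–(4)] are proved for a unique minimizer, and the conclusion can fail otherwise (Example 2.2). Ties arise naturally on the dual side, even when the primal solution is unique (Example 2.1). With ties, the limit depends on the solution set and on the covariance of the noise over it.

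We therefore ask: *over all solution sets, in all dimensions, which is least favorable for a cancellation bound, and how much coverage does it cost?*

1.1. **Perspective.** Shapiro [18] showed that the error of the sample-path optimal value converges to the minimum of a Gaussian process over the solution set. The ordinary bootstrap is inconsistent for such non-Gaussian limits [8]. The usual remedy is to estimate the limit law by subsampling or a modified bootstrap [7, 8], as Javeed and Milz [11] have recently done for dynamic optimization. Bagging instead restores normality by averaging over many resampled problems [13, 16].

Batching in stochastic programming goes back to Mak, Morton, and Wood [15], whose Student $t$ bound is justified by letting the number of batches grow. Love and Bayraksan [14] introduce overlap. Cancellation [9, 17] keeps the batches fixed, but its theory for statistical functionals [5, 10, 19] requires Gaussian batch limits.

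Two earlier arguments are closest to ours. Bayraksan and Morton [3] prove that their single-replication bound tolerates ties by comparing a plug-in variance estimate with the smallest variance among the optimal solutions. We borrow that reference point, although a resampling functional converges to no variance. Second, a bound that is monotone in the batch values, such as their minimum (compare [12]), can be handled by substituting one optimal solution. Student-type bounds are not monotone. To our knowledge, their validity under ties with a fixed number of batches has not been established.

1.2. **Cancellation as an inequality.** Our first observation is that ties can only make the resampling functional stochastically larger. We extract from the limit the Brownian motion attached to the least variable mixture of optimal solutions. Conditionally on everything else, each batch value is an expanding function of its Brownian increment, and Anderson's inequality applies.

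Our second observation is that OB-I centers the batches at the full-sample value, so it measures optimization bias as well as variability. A two-parameter use of Ehrhard's inequality bounds the error by this measurement, uniformly in the dimension. As in the analysis of subsampling for moment inequalities [2], we take worst cases over local parameters and use the fact that a batch sees a near tie as closer than the full sample does.

1.3. **Paper organization.** Section 2 describes the setting, and Section 3 summarizes the results. Section 4 gives the standing assumption and the Gaussian tools. Section 5 contains the main theorems, Section 6 treats two further functionals, and Section 7 concludes.

## 2. Problem setting

2.1. **The true primal and dual problems.** Let $\mathcal D\subset\mathbb R^d$ be compact and let $f_0,\dots,f_r$ be continuous. Let $p^*$ be the minimum of $f_0$ over $\mathcal X=\{x\in\mathcal D: f_i(x)\le0,\ i=1,\dots,r\}$. Fix a candidate $\bar x\in\mathcal X$ and a multiplier $\bar y\ge0$, and put
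$$g(\bar y)=\min_{x\in\mathcal D}\Big\{f_0(x)+\sum_{i=1}^r\bar y_if_i(x)\Big\}\le p^*.$$
Each of $p^*$, $g(\bar y)$ and $g(\bar y)-f_0(\bar x)$ has the form
$$v=\min_{x\in\mathcal K}\ell(x),\qquad S:=\operatorname{argmin}_{\mathcal K}\ell,$$
with $\mathcal K$ compact and $\ell$ continuous. We treat the three together. Our guarantees do not need convexity, and all our extremal examples are convex.

2.2. **The sample-path problems and resampling functionals.** A *batch* is an interval $I\subset[0,1]$ of length $|I|>0$. Fix a compact set $\mathcal I$ of batches containing $I_0=[0,1]$. Let $\ell_n(x,I)$ estimate $\ell(x)$ from the observations with indices in $nI$, and let $v_n(I)=\min_{x\in\mathcal K}\ell_n(x,I)$. This is the sample-path minimum process of [5], normalized so that each value estimates $v$. For $\gamma>0$, the cancellation bounds are
$$L_n=v_n(I_0)-\gamma\psi(v_n),\qquad U_n=v_n(I_0)+\gamma\psi(v_n).$$

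**Definition 2.1.** A functional $\psi$ on $C(\mathcal I)$ is of

(a) *type I* if $\psi(z)=\|z-z(I_0)\|$ for a seminorm such that $|z|\le|z'|$ pointwise implies $\|z\|\le\|z'\|$;

(b) *type II* if $\psi(z)$ is a positive multiple of $\|z-\bar z\|_{L^2(\nu)}$, where $\nu$ is a probability measure on $\mathcal I$ and $\bar z=\int z\,d\nu$. It is *balanced* if $\int|I|^{-1}1_I(t)\,\nu(dI)=1$ for almost every $t\in[0,1]$.

Both types are continuous seminorms that vanish on constants. Any partition of $[0,1]$, weighted by length, is balanced.

An *OB design* is a probability measure $\nu$ on batches of a common length $\beta\in(0,1)$. Up to constants that are absorbed by $\gamma$, the two functionals of [5, 19] are
$$\psi_{\text{OB-I}}^2(z)=\frac{\beta}{1-\beta}\int\big(z-z(I_0)\big)^2d\nu,\qquad \psi_{\text{OB-II}}^2(z)=\frac{\beta}{1-\beta}\int(z-\bar z)^2d\nu .$$
They are of type I and type II, respectively. The *overlap probability* of the design is
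$$\omega=(\nu\otimes\nu)\{(I,J):|I\cap J|>0\}.$$
It equals $1/b$ for $b$ equally weighted non-overlapping batches. It is at most $2\beta/(1-\beta)$ when the starting points are uniform on $[0,1-\beta]$. Sorting the starting points into half-open cells of length $\beta$ shows that $\omega\ge1/\lceil1/\beta\rceil$, so $\omega\to0$ forces $\beta\to0$.

2.3. **Example formulations.**

**Example 2.1** (Dual ties)**.** If the $f_i$ are affine, $\mathcal D$ is a polytope and $\bar y$ is an optimal multiplier, then the Lagrangian is minimized on a face of $\mathcal D$ containing every primal solution. That face can be a single point only if the primal solution is a vertex of $\mathcal D$. □

**Example 2.2** (Random linear costs)**.** Minimize $\mathrm E[\xi^\top x]$ over a compact convex set $\mathcal K\subset\mathbb R^d$, with $\xi$ standard normal. Every point is optimal. For $\mathcal K=[-1,1]$, the sample-average optimal value is almost surely below $v=0$. Its standardized error therefore cannot have the symmetric limit obtained in [5]. □

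## 3. Summary of main results and contributions

All results concern the limit $n\to\infty$ under Assumption 4.1. A *near tie* is a decision whose optimality gap is of order $n^{-1/2}$.

(1) *Exact ties never harm the lower bound.* For every type I or balanced type II functional and every $\gamma>0$, a singleton solution set maximizes the probability that the lower bound fails (Theorem 5.1). This is the side needed to validate a solution (Corollary 5.1). Unbalanced type II functionals are covered by a modified, still distribution-free, critical value. The conclusion fails for general resampling functionals (Subsection 6.2).

(2) *With near ties, the price for OB-I is $\sqrt2$.* As $\omega\to0$, for $\gamma>\sqrt\pi$, the smallest coverage of $[L_n,U_n]$ over all problems and dimensions tends to $2\Phi(\gamma/\sqrt2)-1$, where $\Phi$ is the standard normal distribution function. A linear program in one variable attains this limit (Theorem 5.2).

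(3) *The centering matters.* With non-overlapping batches that partition the data, OB-I and OB-II have the same limit under uniqueness. Yet for every design with $\omega<1$, OB-I has a finite upper critical value valid for all problems. The worst-case coverage of the OB-II upper bound is zero for every $\gamma$ (Theorem 5.3).

## 4. Preliminaries

4.1. **Notation and terminology.** Throughout, $N$ is standard normal, $\bar\Phi=1-\Phi$ and $t_+=\max(t,0)$. We write $W(I)$ for the increment of a standard Brownian motion over $I$, and $W_d(I)$ for its $d$-dimensional version. The process
$$w(I)=W(I)/|I|-W(I_0)$$
is independent of $W(I_0)$. For type I, put $w^\circ=w$. For type II, put $w^\circ=w-\mathrm E[w\mid\bar w]$. Define
$$\tau_\psi(\gamma)=\mathrm P\big(W(I_0)\ge\gamma\psi(w^\circ)\big).$$
In the balanced case $\bar w=0$, so again $w^\circ=w$. Thus, for type I and balanced type II, $\tau_\psi$ is exactly the upper tail of the cancellation limit $T_\psi$ in [5].

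4.2. **Standing assumption.**

**Assumption 4.1.** In $C(\mathcal K\times\mathcal I)$,
$$\sqrt n\,\big(\ell_n(x,I)-\ell(x)\big)\xrightarrow{\rm d}h(x)+B(x,I)/|I|.$$
Here $B$ is a continuous centered Gaussian process with covariance $C(x,x')\,|I\cap I'|$, and $h\ge0$ is continuous and vanishes somewhere on $S$.

For a fixed problem, $h=0$. A nonzero $h$ describes near ties: the true objective is $\ell+h/\sqrt n$, whose minimum is still $v$. The assumption holds for linearly interpolated averages of iid square-integrable costs with a square-integrable Lipschitz constant [21, Sections 2.7 and 2.12]. It does not itself require independent data, expectation objectives or known constraint functions.

The following is the process version of Shapiro's limit theorem [18].

**Lemma 4.1.** *Under Assumption 4.1, $\sqrt n(v_n-v)\xrightarrow{\rm d}Z$ in $C(\mathcal I)$, where*
$$Z(I)=\min_{x\in S}\big\{h(x)+B(x,I)/|I|\big\}.$$

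*Proof.* Define $\Gamma_n(u)(I)=\min_{x\in\mathcal K}\{\sqrt n(\ell(x)-v)+u(x,I)\}$. These maps are 1-Lipschitz in the supremum norm. For fixed continuous $u$, the minimizers accumulate only in $S$, so $\Gamma_n(u)(I)$ increases to $\min_{x\in S}u(x,I)$. By Dini's theorem the convergence is uniform in $I$. Apply the extended continuous mapping theorem to $\sqrt n(v_n-v)=\Gamma_n(\sqrt n(\ell_n-\ell))$. □

We call any such triple $(S,B,h)$, in any dimension, a *model*. It is *tied* if $h=0$; this includes singleton $S$. Its error probabilities are
$$e^{\rm lo}=\mathrm P\big(Z(I_0)>\gamma\psi(Z)\big),\qquad e^{\rm up}=\mathrm P\big(-Z(I_0)>\gamma\psi(Z)\big).$$
These are the limits of $\mathrm P(v<L_n)$ and $\mathrm P(v>U_n)$ whenever $\mathrm P(|Z(I_0)|=\gamma\psi(Z))=0$. For averages of iid continuous Gaussian costs with batch endpoints in $n^{-1}\mathbb Z$, they are also the exact finite-sample errors: take $S=\mathcal K$ and $h=\sqrt n(\ell-v)$.

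4.3. **Gaussian inequalities.** Let $G$ be a centered Gaussian element of $C(T)$, with $T$ a compact metric space. We use three classical facts; see [4] for their infinite-dimensional forms.

(G1) (Anderson [1]) If $A$ is closed, convex and symmetric, then $\mathrm P(G-u\in A)\le\mathrm P(G\in A)$ for every $u\in C(T)$.

(G2) (Ehrhard [6]) Let $A,A',A''$ be closed convex sets with $\lambda A+(1-\lambda)A'\subset A''$, where $\lambda\in(0,1)$. If $\mathrm P(G\in A)\ge\Phi(u)$ and $\mathrm P(G\in A')\ge\Phi(u')$, then $\mathrm P(G\in A'')\ge\Phi(\lambda u+(1-\lambda)u')$.

(G3) (Concentration) If every coordinate of $G$ has variance at most $s^2$, then $\mathrm E\max G<\infty$ and $\mathrm P(\max G>\mathrm E\max G+t)\le e^{-t^2/(2s^2)}$ for $t>0$.

## 5. Main results

5.1. **One-sided cancellation theorem.** For a tied model, define
$$\sigma^2=\min_\mu\iint C(x,x')\,\mu(dx)\,\mu(dx'),$$
where $\mu$ ranges over the probability measures on $S$. The minimum is attained by weak compactness.

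**Theorem 5.1** (A singleton is least favorable)**.** *Let $\psi$ be of type I or II, and let $\gamma>0$. Every tied model satisfies*
$$e^{\rm lo}\le\tau_\psi(\gamma).$$
*For type I and balanced type II, equality holds when $S$ is a singleton with positive variance.*

*More precisely, if $\sigma=0$, then $Z\le0$. If $\sigma>0$, there are standard Brownian increments $W$ on the same probability space such that*
$$Z(I)\le\sigma W(I)/|I|\ \text{ for all }I\in\mathcal I,\qquad \mathrm P\big(\sigma W(I_0)\ge\gamma\psi(Z)\big)\le\tau_\psi(\gamma).\tag{5.1}$$

*Proof.* Let $\mu$ attain $\sigma^2$. A minimum is at most an average, so
$$Z(I)\le|I|^{-1}\int B(x,I)\,\mu(dx).$$
If $\sigma=0$, the right side vanishes and $e^{\rm lo}=0$. Otherwise put $W(I)=\sigma^{-1}\int B(x,I)\,\mu(dx)$. This process has covariance $|I\cap I'|$, and the first part of (5.1) holds.

*Step 1: each batch value expands its Brownian increment.* Let $a(x)=\sigma^{-1}\int C(x,x')\,\mu(dx')$. The variance along $(1-t)\mu+t\delta_x$ has a nonnegative derivative at $t=0$. Hence
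$$a(x)\ge\sigma\qquad\text{for all }x\in S.$$
The process $B'(x,I)=B(x,I)-a(x)W(I)$ is uncorrelated with $W$. Therefore $B'$, $W(I_0)$ and $w$ are mutually independent. We can write
$$Z(I)=H_I(w(I)),\qquad H_I(t):=\min_{x\in S}\big\{a(x)\,(W(I_0)+t)+B'(x,I)/|I|\big\}.$$
The maps $H_I$ depend only on $(B',W(I_0))$ and are jointly continuous in $(I,t)$. With $\bar a=\max_Sa$, they satisfy
$$\sigma(t-t')\le H_I(t)-H_I(t')\le\bar a\,(t-t'),\qquad t\ge t'.\tag{5.2}$$
Thus, for each $c\in\mathbb R$, the equation $H_I(t)=c$ has a unique solution $t_c(I)$. This solution is continuous in $I$, and it increases in $c$ at a rate between $1/\bar a$ and $1/\sigma$.

*Step 2: comparison with a shifted Gaussian.* We construct a $\sigma$-field $\mathcal G$, independent of $w^\circ$, and a random element $u\in C(\mathcal I)$, such that $u$ and $W(I_0)$ are $\mathcal G$-measurable and
$$\psi(Z)\ge\sigma\psi(w^\circ-u).\tag{5.3}$$

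For type I, let $\mathcal G$ be generated by $(B',W(I_0))$. Since $w(I_0)=0$, the value $c=Z(I_0)=H_{I_0}(0)$ is $\mathcal G$-measurable. Take $u=t_c$, so that $u(I_0)=0$. By (5.2),
$$|Z(I)-Z(I_0)|=|H_I(w(I))-H_I(u(I))|\ge\sigma|w(I)-u(I)|.$$
Monotonicity of the seminorm gives (5.3).

For type II, let $\mathcal G$ be generated by $(B',W(I_0),\bar w)$. There is a unique $c$ with $\int t_c\,d\nu=\bar w$, and it is $\mathcal G$-measurable. The function $D=w-t_c$ has $\nu$-mean zero. By (5.2) and the Cauchy–Schwarz inequality,
$$\sigma\int D^2d\nu\le\int D\,(Z-c)\,d\nu=\int D\,(Z-\bar Z)\,d\nu\le\|D\|_{L^2(\nu)}\|Z-\bar Z\|_{L^2(\nu)}.$$
Hence $\psi(Z)\ge\sigma\psi(D)$. This is (5.3) with $u=t_c-\mathrm E[w\mid\bar w]$.

*Step 3: removing the shift.* Conditionally on $\mathcal G$, the set $\{z:\gamma\psi(z)\le W(I_0)\}$ is closed, convex and symmetric, possibly empty. By (5.3) and (G1),
$$\mathrm P\big(\gamma\psi(Z)\le\sigma W(I_0)\mid\mathcal G\big)\le\mathrm P\big(\gamma\psi(w^\circ-u)\le W(I_0)\mid\mathcal G\big)\le\mathrm P\big(\gamma\psi(w^\circ)\le W(I_0)\mid\mathcal G\big).$$
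Taking expectations proves (5.1), and hence the bound on $e^{\rm lo}$. For a singleton, $Z=\sigma(W(I_0)+w)$, which gives equality when $w^\circ=w$. □

5.2. **Confidence interval construction.**

**Corollary 5.1.** *Let Assumption 4.1 hold with $h=0$. Suppose that either $\sigma>0$ or $\ell_n$ is a sample average of iid square-integrable costs. Let $\psi$ be of type I or II, and let $\tau_\psi(\gamma)\le\alpha$. Then*
$$\limsup_{n\to\infty}\mathrm P(v<L_n)\le\alpha.$$
*For balanced type II, the same holds with $\int v_n\,d\nu$ in place of $v_n(I_0)$ in $L_n$.*

*Proof.* Suppose $\sigma>0$. By Lemma 4.1 and the portmanteau theorem, the limit superior is at most $\mathrm P(Z(I_0)\ge\gamma\psi(Z))$. By (5.1), this is at most $\alpha$. In the balanced case (5.1) also gives $\bar Z\le\sigma W(I_0)$, so the same argument applies to the other center.

Suppose instead that $\sigma=0$ and the costs $\ell(x,\xi)$ are iid. Then $\int\ell(x,\xi)\,\mu(dx)$ has mean $v$ and variance zero. Hence, almost surely, $v_n(I)\le v$ for all $I$, and neither bound can fail. □

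Taking $v=g(\bar y)$ supplies the dual bound needed for the optimality gap interval of [5, Corollary 5.1(3)], with no uniqueness assumption. One can also avoid splitting $\alpha$ between the primal and the dual. Taking $v=g(\bar y)-f_0(\bar x)$, weak duality gives
$$\liminf_{n\to\infty}\mathrm P\big(f_0(\bar x)-p^*\le-L_n\big)\ge1-\alpha .$$

5.3. **Near ties and two-sided intervals.** We now allow every $h$. Suprema are over all models, and are taken before the design varies.

**Theorem 5.2** (The factor $\sqrt2$)**.** *Let $\psi=\psi_{\text{OB-I}}$ and $\gamma>\sqrt\pi$. Along any sequence of OB designs with $\omega\to0$,*
$$\sup e^{\rm lo}\to\bar\Phi(\gamma/\sqrt2),\qquad\sup e^{\rm up}\to\bar\Phi(\gamma/\sqrt2),\qquad\sup\,(e^{\rm lo}+e^{\rm up})\to2\bar\Phi(\gamma/\sqrt2).$$
*The second limit is unchanged if only tied models are allowed.*

The nominal 95% interval has $\gamma\to1.96$ in this regime, so its worst-case coverage tends to $2\Phi(1.96/\sqrt2)-1\approx0.834$. For $\alpha\le0.2$, the smallest $\gamma$ with limiting worst-case coverage $1-\alpha$ is $\sqrt2\,\Phi^{-1}(1-\alpha/2)$.

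The proof needs a comparison between the errors at two sample sizes. Put $Y=-B(\cdot,I_0)$. For $s\ge0$ and $u\in\mathbb R$, define
$$\varphi(s,u)=\inf\Big\{t:\mathrm P\big(\max_S(Y-sh)\le t\big)\ge\Phi(u)\Big\}.$$
Then $\max_S(Y-sh)$ has the law of $\varphi(s,N)$.

**Lemma 5.1.** *The function $\varphi$ is finite, jointly convex, nonincreasing in $s$ and nondecreasing in $u$. For each $u_0>0$ there are $a,c,k\ge0$ such that*
$$\varphi(s,u)\ge au+c-ks\qquad\text{for all }s\ge0,\ u\in\mathbb R,$$
*with equality at $(1,u_0)$.*

*Proof.* Finiteness and monotonicity are clear. We have $\varphi(s,u)\le t$ exactly when $\mathrm P(Y\le t+sh\text{ on }S)\ge\Phi(u)$. Applying (G2) to the sets $\{y\in C(S):y\le t+sh\}$ shows that the epigraph of $\varphi$ is convex. Take a supporting plane at $(1,u_0)$. Monotonicity gives $a,k\ge0$, so it remains to prove $c\ge0$.

Let
$$\Lambda=\max_{x\in S}\big\{u_0\sqrt{C(x,x)}-h(x)\big\}\ge0.$$
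Comparison with a single $x$ gives $\varphi(1,u_0)\ge\Lambda$. For $\Lambda'>\Lambda$, the largest standard deviation of the process $Y/(h+\Lambda')$ is strictly less than $1/u_0$. By (G3), for all large $t$,
$$\mathrm P\big(\max_S(Y-th)>t\Lambda'\big)=\mathrm P\Big(\max_S\frac{Y}{h+\Lambda'}>t\Big)\le\bar\Phi(tu_0).$$
Therefore $t(au_0-k)+c\le\varphi(t,tu_0)\le t\Lambda'$. Letting $t\to\infty$ and then $\Lambda'\downarrow\Lambda$ gives
$$au_0-k\le\Lambda\le\varphi(1,u_0)=au_0+c-k .$$
So $c\ge0$. □

For an OB design, put $\rho=\sqrt\beta$, $X_0=-Z(I_0)$, and $X_I=-\rho Z(I)$ when $|I|=\beta$. Brownian scaling gives
$$X_0\overset{\rm d}=\varphi(1,N),\qquad X_I\overset{\rm d}=\varphi(\rho,N),\qquad\psi_{\text{OB-I}}^2(Z)=\frac1{1-\beta}\int(X_I-\rho X_0)^2\,\nu(dI).\tag{5.4}$$
The processes $B(\cdot,I)$ and $B(\cdot,J)$ are independent when $|I\cap J|=0$. Consequently, if $F$ is measurable and each $F(B(\cdot,I))$ has variance at most $M^2$, then
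$$\operatorname{Var}\int F(B(\cdot,I))\,\nu(dI)\le M^2\omega.\tag{5.5}$$

*Proof of Theorem 5.2.* Recall that $\rho\to0$.

*Step 1: the upper confidence bound.* Fix $u_0\in(\sqrt{\pi/2},\,\gamma/\sqrt2)$. The function
$$Q(\lambda)=\mathrm E\big(\lambda+(1-\lambda)N/u_0\big)_+^2$$
is convex on $[0,1]$, and $Q'(0)=\sqrt{2/\pi}/u_0-1/u_0^2>0$. Hence $Q(\lambda)\ge1/(2u_0^2)>\gamma^{-2}$. Moreover, $|\lambda+(1-\lambda)N/u_0|\le1+|N|$. So there are $M,\delta,\rho_0>0$, depending only on $u_0$ and $\gamma$, such that
$$\mathrm E\min\Big\{M,\big(\lambda+(1-\lambda)N/u_0-\rho\big)_+^2\Big\}\ge\gamma^{-2}+\delta\qquad(0\le\lambda\le1,\ \rho\le\rho_0).\tag{5.6}$$

Now take any model and let $m=\varphi(1,u_0)$, so that $\mathrm P(X_0>m)\le\bar\Phi(u_0)$. Failure means $X_0>\gamma\psi(Z)$, which requires $X_0>0$. Thus $e^{\rm up}\le\bar\Phi(u_0)$ if $m\le0$.

If $m>0$, take $a,c,k$ from Lemma 5.1. Put $V=au_0+c=m+k\ge m$ and $\lambda=c/V\in[0,1]$. Then
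$$\frac{\varphi(\rho,u)-\rho m}{V}\ge\frac{au+c-\rho(k+m)}{V}=\lambda+(1-\lambda)\frac u{u_0}-\rho.\tag{5.7}$$
Define
$$A=\int\min\big\{M,\ (X_I-\rho m)_+^2/V^2\big\}\,\nu(dI).$$
For $\rho\le\rho_0$, relations (5.4)–(5.7) give $\mathrm EA\ge\gamma^{-2}+\delta$ and $\operatorname{Var}A\le M^2\omega$. If the bound fails and $X_0\le m$, then
$$V^2\ge X_0^2>\gamma^2\psi^2(Z)\ge\gamma^2V^2A,$$
so $A<\gamma^{-2}$. Chebyshev's inequality yields
$$e^{\rm up}\le\bar\Phi(u_0)+M^2\omega/\delta^2$$
for every model. Letting $\omega\to0$ and then $u_0\uparrow\gamma/\sqrt2$ gives $\limsup\,\sup e^{\rm up}\le\bar\Phi(\gamma/\sqrt2)$.

*Step 2: the lower confidence bound.* Choose $x_0\in S$ with $h(x_0)=0$, and put $y(I)=B(x_0,I)/|I|\ge Z(I)$. If $C(x_0,x_0)=0$, the bound cannot fail, so assume that this variance is positive. Eventually $\kappa:=\gamma\rho/\sqrt{1-\beta}\le1$. Then the map
$$t\mapsto t-\kappa\|(t-y)_+\|_{L^2(\nu)}$$
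is nondecreasing. On failure it is positive at $t=Z(I_0)$, because $|Z(I_0)-Z|\ge(Z(I_0)-y)_+$. It is then positive at $t=y(I_0)$ as well. Dividing by $\sqrt{C(x_0,x_0)}$ gives
$$e^{\rm lo}\le\mathrm P\big(W(I_0)>\kappa\|(-w)_+\|_{L^2(\nu)}\big).$$
The right side does not depend on the model. Since $\rho w(I)=W(I)/\rho-\rho W(I_0)$ and $\mathrm EN_+^2=1/2$, inequality (5.5) shows that $\rho\|(-w)_+\|_{L^2(\nu)}\to1/\sqrt2$ in probability. So the right side tends to $\bar\Phi(\gamma/\sqrt2)$.

*Step 3: sharpness.* Take $S=[0,1]$, $B(x,I)=xW(I)$ and $h(x)=\theta(1-x)$, with $\theta\ge0$. Then
$$Z(I)=\min\{\theta,\ W(I)/|I|\}.\tag{5.8}$$
When $|I|=\beta$, the quantity $\rho(Z(I)-Z(I_0))$ differs from $\min\{0,W(I)/\rho\}$ by at most $\rho(\theta+|Z(I_0)|)$. By (5.5), $\psi(Z)\to1/\sqrt2$ in probability. Hence $e^{\rm up}\to\bar\Phi(\gamma/\sqrt2)$ for every $\theta\ge0$, including the tied case $\theta=0$. For $\theta=\gamma$, we also have $e^{\rm lo}\to\bar\Phi(\gamma/\sqrt2)$. Together with Steps 1 and 2, this proves all three limits. □

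Model (5.8) also shows why Theorem 5.1 requires $h=0$. Suppose $b$ batches partition $[0,1]$. As $\theta\downarrow0$, the probability that $Z\equiv\theta$ tends to $2^{-b}$. On that event the lower bound fails for every $\gamma$.

5.4. **Upper bounds from a fixed design.**

**Theorem 5.3** (OB-I versus OB-II)**.** *Fix an OB design.*

*(1) If $\omega<1$ and $\psi=\psi_{\text{OB-I}}$, then $\sup e^{\rm up}\to0$ as $\gamma\to\infty$, where the supremum is over all models.*

*(2) If $\psi=\psi_{\text{OB-II}}$, then $\sup e^{\rm up}=1$ for every $\gamma$, even over the tied models of Example 2.2.*

In particular, part (1) applies to the two halves of the dataset.

*Proof.* For (2), let $\mathcal K$ be the unit ball in $\mathbb R^d$, so that $Z(I)=-\|W_d(I)\|/|I|$. The batch values have a common mean. Each has variance at most $1/\beta$, since the norm of a standard normal vector has variance at most one. Thus $\mathrm E\psi^2_{\text{OB-II}}(Z)\le1/(1-\beta)$ for all $d$, while $-Z(I_0)\to\infty$ in probability as $d\to\infty$.

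For (1), we first prove an anti-concentration bound. Let $f:\mathbb R\to\mathbb R$ be convex and nondecreasing, and let $R,\delta,\eta,y>0$ satisfy $y\ge e^\delta f(-R)$. Then
$$\mathrm P\big(y\le f(N)\le ye^\eta,\ f(N)\le f(R)\big)\le\frac{R\eta}{1-e^{-\delta}}.\tag{5.9}$$
Indeed, the values $u$ of $N$ in this event form an interval, which lies in $(-R,R]$ by monotonicity and convexity. Almost everywhere on it,
$$f'(u)\ge\frac{f(u)-f(-R)}{2R}\ge\frac{1-e^{-\delta}}{2R}\,f(u).$$
Since $\log f$ varies by at most $\eta$ there, the interval has length at most $2R\eta/(1-e^{-\delta})$. The normal density is below $1/2$, and (5.9) follows.

Now fix $R,\delta,\eta>0$ with $e^\eta\le\rho^{-1/2}$. Call a batch $I$ *close* if $X_0>0$ and
$$e^{-\eta}\le X_I/(\rho X_0)\le e^\eta.$$
We bound the probability that two given disjoint batches $I,J$ are both close. Put $m=\varphi(\rho,-R)\ge\varphi(1,-R)$. Outside an event of probability at most $3\bar\Phi(R)$,
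$$X_I\ge m,\qquad X_J\le\varphi(\rho,R),\qquad X_0\le\varphi(1,R).$$
Suppose these inequalities hold and both batches are close. There are two cases.

- If $X_I\ge e^{\delta+2\eta}m$, then $X_J\in[y,ye^{4\eta}]$ with $y=e^{-2\eta}X_I$. Here $y>0$ and $y\ge e^\delta m$. Condition on $X_I$, which is independent of $X_J$, and apply (5.9) to $\varphi(\rho,\cdot)$.
- Otherwise $m>0$, and $X_0\in[y,ye^{\delta+4\eta}]$ for the deterministic value $y=e^{-\eta}m/\rho\ge\rho^{-1/2}\varphi(1,-R)$. Apply (5.9) to $\varphi(1,\cdot)$.

In every model, therefore, both batches are close with probability at most
$$p=3\bar\Phi(R)+\frac{4R\eta}{1-e^{-\delta}}+\frac{R(\delta+4\eta)}{1-\sqrt\rho}.$$
We can make $p$ arbitrarily small by choosing $R$, then $\delta$, then $\eta$.

If the upper bound fails, then $X_0>0$, and (5.4) gives $\int(X_I/X_0-\rho)^2\,\nu(dI)<\gamma^{-2}$. A batch that is not close has $|X_I/X_0-\rho|\ge\rho(1-e^{-\eta})$. Hence, once $\gamma$ exceeds a threshold depending only on $(\eta,\rho,\omega)$, such batches have $\nu$-mass at most $(1-\omega)/4$. On failure, the disjoint pairs of close batches then have $\nu\otimes\nu$-mass at least $(1-\omega)/2$. Their expected mass is at most $(1-\omega)p$, so Markov's inequality gives $e^{\rm up}\le2p$. □

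## 6. Example resampling functionals

6.1. **Batch means.** The multiple replications procedure [15] uses $b\ge2$ equal batches that partition the data. It centers at the average batch value and takes
$$\psi^2(z)=\frac1{b(b-1)}\sum_{j=1}^b(z_j-\bar z)^2.$$
Its lower bound is valid under exact ties for every $b$. Near ties add an error that is exponentially small in $b$.

**Proposition 6.1.** *Let $t_{b-1}$ have Student's distribution and let $\gamma>0$. In every tied model,*
$$\mathrm P\big(\bar Z>\gamma\psi(Z)\big)\le\mathrm P(t_{b-1}>\gamma).$$
*In every model, this holds after adding $b\,e^{-(b-1)/(2\gamma^2)}$ to the right side.*

*Proof.* The first claim follows from Theorem 5.1, because $\psi$ is balanced of type II and $\tau_\psi$ is Student's tail.

For the second claim, let $y\ge Z$ be the vector of batch values at a zero of $h$, as in Step 2 above. Its entries are iid centered normals, and we may assume their variance is positive. Put
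$$\Theta=\frac{y-\bar y\mathbf 1}{\|y-\bar y\mathbf 1\|},\qquad\lambda=\frac{\mathbf 1}{b}-\frac{\gamma\,\Theta}{\sqrt{b(b-1)}}.$$
If $\lambda\ge0$, the Cauchy–Schwarz inequality gives
$$\bar Z-\gamma\psi(Z)\le\lambda^\top Z\le\lambda^\top y=\bar y-\gamma\psi(y).$$
The last quantity is positive with probability $\mathrm P(t_{b-1}>\gamma)$.

The vector $\Theta$ is uniform on the unit sphere of the $(b-1)$-dimensional space $\mathbf 1^\perp$. The event $\lambda_j<0$ says that its inner product with a fixed unit vector exceeds $1/\gamma$. Such a spherical cap has probability at most $e^{-(b-1)/(2\gamma^2)}$ [20]. A union bound over $j$ completes the proof. □

6.2. **A functional that fails under ties.** The requirements on a resampling functional in [5] are continuity, homogeneity, shift invariance and positivity on Brownian paths. They do not suffice for Theorem 5.1.

Let $z_1,z_2$ be the values on the two halves of $[0,1]$, and let $z_0=z(I_0)$. For $A>0$, put
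$$D=\frac{|z_1-z_2|}2,\qquad E=\Big|z_0-\frac{z_1+z_2}2\Big|,\qquad\psi_A(z)=\frac{D^2}{D+AE},$$
with $\psi_A=0$ when $D=0$. This functional meets all four requirements. On Brownian increments $E=0$, so its cancellation limit is $t_1$ for every $A$.

In Example 2.2, let $\mathcal K$ be the planar disc with center $(1,0)$ and radius $\varepsilon<1$. The strict triangle inequality gives $E>0$ almost surely, so $\psi_A(Z)\to0$ as $A\to\infty$. For every fixed $\gamma$,
$$e^{\rm lo}\to\mathrm P\big(Z(I_0)>0\big)=\frac{\arccos\varepsilon}{\pi},$$
which is arbitrarily close to $1/2$ for small $\varepsilon$. Thus two functionals can agree on every Brownian path while only one of them is safe under ties.

## 7. Concluding remarks and future research

On a fixed problem, the lower bounds used for solution validation remain valid under ties for all type I and balanced type II functionals, with unchanged critical values. Two-sided inference depends on the centering. OB-II can lose all coverage, while OB-I with many short batches needs exactly the factor $\sqrt2$ at the usual levels, even with near ties and in arbitrary dimension.

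Three questions are not settled here. For unbalanced overlapping OB-II, we do not know whether the passage from $w$ to $w^\circ$ is necessary. For a fixed OB-I design, we prove that the worst-case upper critical value is finite when $\omega<1$, but do not compute it. Finally, our results concern deterministic sample sizes. Premature stopping is a union of small-ball events, to which Anderson's inequality does not apply, so the sequential rule of [5] would need a different argument.
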